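\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\ltst}{<_{\mathrm{st}}}

\begin{document}

\title{Reverse Exchangeability and Level Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Short proofs are given of the theorems of Jiang and Perlman on the absolute maximum and minimum of a reverse exchangeable random vector. The bivariate equalities, the multivariate stochastic orderings, and the conditions for strict ordering all follow from one identity, which is obtained by reflecting a single event.
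\end{abstract}

\section{Introduction}

\citet{JP}, cited below as JP,\footnote{Result and equation numbers refer to the arXiv version.} showed that if $(X,Y)$ is \emph{reverse exchangeable}, meaning that $(X,Y)\eqd(-Y,-X)$, then
\begin{equation}
|\max(X,Y)|\eqd|\min(X,Y)|\eqd|X|\eqd|Y|.\label{biv}
\end{equation}
They also treated sequences in which each initial segment $(X_1,\dots,X_l)$, $l\ge2$, keeps its distribution when $(X_k,X_l)$ is replaced by $(-X_l,-X_k)$ for some $k<l$. For such sequences they obtained
\begin{equation}
|X_1|\eqd|\max(X_1,X_2)|\lest|\max(X_1,X_2,X_3)|\lest\cdots,\label{chain}
\end{equation}
the same chain for minima, and sufficient conditions for strict inequality. These are their Theorems 2.4 and 3.6.

Their proof of \eqref{biv} expresses four cumulative distribution functions (cdfs) in terms of five regions of the plane. Their proof of \eqref{chain}, the only one we know of, uses two families of events indexed by subsets of the coordinates, regroups their unions, and appeals to \eqref{biv} for the first step.

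One may ask whether these decompositions are needed. In Theorem \ref{thm:biv} we obtain \eqref{biv} from the remark that the symmetry preserves the event $\{X<Y\}$. The larger saving is in \eqref{chain}. A new observation can only raise the maximum, which therefore leaves $[-x,x]$ by crossing $x$ and enters it by crossing $-x$. \emph{The symmetry turns every crossing of $-x$ into a crossing of $x$.} Proposition \ref{pro:main} records this as an exact formula for the change in the cdf. It uses no earlier result, covers two or more variables at once, and yields the whole of JP's multivariate theorem (Theorem \ref{thm:multi}). It also gives a necessary and sufficient condition for strictness in closed form.

Several ingredients have precedents. JP also conclude by reflecting an event, in their (3.14). For independent symmetric variables, our crossing formula \eqref{cross} reduces to a product formula in the proof of their Theorem 5.2. The point here is that the formula requires no independence, and that its second event can be reflected as it stands. In the bivariate case, splitting on $\{X<Y\}$ is the usual way to relate the extremes of a normal pair to the skew-normal law; see \citet{Roberts} and \citet{Loperfido}. Our use of it is akin to the perturbation invariance of skew-symmetric distributions \citep[Proposition 2]{AR}. The classical fact that the laws of $\max(X,Y)$ and $\min(X,Y)$ add up to those of $X$ and $Y$ offers another short route to \eqref{biv}. None of these results is assumed below.

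The last two sections apply the crossing formula to reverse subexchangeable vectors and to independent symmetric variables.

\section{Reflection for Bivariate Distributions}

\begin{defn}
A random pair $(X,Y)$ is \emph{reverse exchangeable (RE)} if its distribution is invariant under the reflection $(X,Y)\mapsto(-Y,-X)$.
\end{defn}

\begin{thm}[JP, Theorem 2.4]\label{thm:biv}
Every RE pair satisfies \eqref{biv}.
\end{thm}

\begin{proof}
The reflection preserves $\{X<Y\}$ and turns $|Y|$ into $|X|$. Hence, for any Borel set $B$,
\begin{align*}
\Pr[\,|\max(X,Y)|\in B]&=\Pr[X\ge Y,\ |X|\in B]+\Pr[X<Y,\ |Y|\in B]\\
&=\Pr[X\ge Y,\ |X|\in B]+\Pr[X<Y,\ |X|\in B],
\end{align*}
so $|\max(X,Y)|\eqd|X|$. The reflection also turns these two variables into $|\min(X,Y)|$ and $|Y|$.
\end{proof}

\begin{rem}
The display uses the symmetry of the distribution only on the half-plane $\{X<Y\}$. That weaker assumption thus gives $|\max(X,Y)|\eqd|X|$ and, by the same split, $|\min(X,Y)|\eqd|Y|$. Interchanging $X$ and $Y$ covers the other half-plane. These are the one-sided statements in Proposition 2.6 of JP.\hfill$\square$
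\end{rem}

\section{Level Crossings for Multivariate Distributions}

Write $F_W$ for the cdf of $W$. The relation $V\lest W$ means that $F_V\ge F_W$ everywhere, and the strict relation $V\ltst W$ means that in addition $F_V\ne F_W$.

\begin{defn}
For distinct indices $k$ and $l$, let $R$ be the reflection of $\mathbb{R}^n$ that replaces $(t_k,t_l)$ by $(-t_l,-t_k)$ and fixes the other coordinates. A random vector $(X_1,\dots,X_n)$ is \emph{RE$(k,l)$} if its distribution is invariant under $R$.
\end{defn}

Given $k$ and $l$, set
\begin{equation*}
X:=X_k,\qquad Y:=X_l,\qquad Z:=\max(X_i\mid i\ne k,l),
\end{equation*}
with $Z:=-\infty$ if $n=2$. The maxima without and with $X_l$ are then
\begin{equation*}
L:=\max(X,Z),\qquad M:=\max(L,Y).
\end{equation*}

\begin{prop}\label{pro:main}
If $(X_1,\dots,X_n)$ is RE$(k,l)$, then for all $x\ge0$,
\begin{equation}
F_{|L|}(x)-F_{|M|}(x)=\Pr[X\le x<Y,\ |Z|\le x].\label{gap}
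\end{equation}
Consequently $|L|\lest|M|$, and the ordering is strict if and only if
\begin{equation}
\Pr[Y>\max(X,|Z|)]>0.\label{strict}
\end{equation}
\end{prop}

\begin{proof}
Since $F_{|W|}(x)=\Pr[W\le x]-\Pr[W<-x]$ for any $W$, and $M=\max(L,Y)$,
\begin{align}
F_{|L|}(x)-F_{|M|}(x)&=\Pr[L\le x<Y]-\Pr[L<-x\le Y]\nonumber\\
&=\Pr[X\le x<Y,\ Z\le x]-\Pr[X<-x\le Y,\ Z<-x].\label{cross}
\end{align}
The reflection fixes $Z$ and turns $X<-x\le Y$ into $X\le x<Y$. The last probability therefore equals $\Pr[X\le x<Y,\ Z<-x]$, and subtraction gives \eqref{gap}.

The event in \eqref{strict} contains every event in \eqref{gap} and is their union over rational $x\ge0$, so it has positive probability exactly when one of them does.
\end{proof}

\begin{thm}[JP, Theorem 3.6]\label{thm:multi}
Let $X_1,X_2,\dots$ be a finite or infinite sequence. Suppose that for each index $l\ge2$, the vector $(X_1,\dots,X_l)$ is RE$(k,l)$ for some $k<l$. Then
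\begin{equation}
|X_1|\eqd|\max(X_1,X_2)|\eqd|\min(X_1,X_2)|,\label{first}
\end{equation}
and for each index $l\ge3$,
\begin{align}
|\max(X_1,\dots,X_{l-1})|&\lest|\max(X_1,\dots,X_l)|,\label{max}\\
|\min(X_1,\dots,X_{l-1})|&\lest|\min(X_1,\dots,X_l)|.\label{min}
\end{align}
The orderings \eqref{max} and \eqref{min} are strict under the respective conditions
\begin{align}
\Pr[X_l>\max(|X_1|,\dots,|X_{l-1}|)]&>0,\label{smax}\\
\Pr[X_l<-\max(|X_1|,\dots,|X_{l-1}|)]&>0.\label{smin}
\end{align}
\end{thm}

\begin{proof}
Apply Proposition \ref{pro:main} to $(X_1,\dots,X_l)$. For $l=2$ we have $|Z|=\infty$, so \eqref{gap} vanishes. For $l\ge3$ we get \eqref{max}, and \eqref{smax} implies \eqref{strict} because $\max(X,|Z|)\le\max(|X_1|,\dots,|X_{l-1}|)$. The assertions about minima are those about maxima for $-X_1,-X_2,\dots$, a sequence that satisfies the same hypothesis.
\end{proof}

\begin{rem}
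Since RE gives $|X_1|\eqd|X_2|$ at once, \eqref{first} proves Theorem \ref{thm:biv} again. Also, RE$(k,l)$ and RE$(l,k)$ are the same condition, so either $X_k$ or $X_l$ may be the coordinate omitted from $L$. This recovers Proposition 3.4 of JP, whose strictness assertion is to be read for $n\ge3$.\hfill$\square$
\end{rem}

Condition \eqref{strict} can hold when \eqref{smax} fails:

\begin{example}
Let $X_1,X_2$ be independent standard normal variables, with cdf $\Phi$, and let $X_3=-X_1$. Then $(X_1,X_2)$ is RE and $(X_1,X_2,X_3)$ is RE$(1,3)$. Since $X_3\le|X_1|$, \eqref{smax} fails for $l=3$. Yet \eqref{max} is strict, because the difference \eqref{gap} is
\begin{equation*}
\Pr[X_1<-x,\ |X_2|\le x]=(1-\Phi(x))(2\Phi(x)-1),
\end{equation*}
which is positive for every $x>0$.\hfill$\square$
\end{example}

\section{Reverse Subexchangeability}

Formula \eqref{cross} was derived without any symmetry, so it also applies when the reflection gives only an inequality. We keep the notation of the preceding section and suppose that $(X_1,\dots,X_n)$ has a Lebesgue density or a discrete mass function $f$. In the discrete case, integrals are to be read as sums.

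\begin{defn}
For $k\ne l$, the vector $(X_1,\dots,X_n)$ is \emph{upper reverse subexchangeable} in $(k,l)$, or \emph{UR$_{\mathrm E}(k,l)$}, if $f(t)\ge f(Rt)$ at every $t$ such that $|t_k|<t_l$ and $t_i<-|t_k|$ for all $i\ne k,l$.
\end{defn}

JP's lower condition LR$_{\mathrm E}(k,l)$ is UR$_{\mathrm E}(l,k)$ in this notation.

\begin{prop}\label{pro:sub}
If $(X_1,\dots,X_n)$ is UR$_{\mathrm E}(k,l)$, then \eqref{gap} holds with $\ge$ in place of $=$. Hence $|L|\lest|M|$, strictly if \eqref{strict} holds. For $n=2$ the ordering is strict if and only if
\begin{equation}
\Pr[\,|X|<Y]>\Pr[X<-|Y|\,].\label{strict2}
\end{equation}
\end{prop}

\begin{proof}
By \eqref{cross}, the left side of \eqref{gap} minus the right side is
\begin{equation*}
\Pr[X\le x<Y,\ Z<-x]-\Pr[X<-x\le Y,\ Z<-x].
\end{equation*}
Remove the common part $\{X<-x,\ Y>x,\ Z<-x\}$ from these two events. What remains is $A_x:=\{|X|\le x<Y,\ Z<-x\}$ and its reflection, both viewed as subsets of $\mathbb{R}^n$. The difference is therefore $\int_{A_x}(f-f\circ R)$, and the integrand is nonnegative by hypothesis.

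If $n=2$, the integrand is nonnegative on $\{|X|<Y\}$. This set contains every $A_x$ and is their union over rational $x\ge0$. Thus the integral over some $A_x$ is positive exactly when the integral over $\{|X|<Y\}$ is positive, which is \eqref{strict2}.
\end{proof}

Applied to each initial segment, Proposition \ref{pro:sub} gives the assertions about maxima in Theorem 4.9 of JP.

\begin{rem}
The corresponding results for minima follow on applying Proposition \ref{pro:sub} to $(-X_1,\dots,-X_n)$. The hypothesis then becomes
\begin{equation*}
f(t)\le f(Rt)\quad\text{whenever }|t_l|<t_k\text{ and }t_i>|t_l|\text{ for all }i\ne k,l.
\end{equation*}
Read literally, the condition LR$^{\mathrm E}(k,l)$ in JP's Definition 4.7 has $t_i<-|t_l|$ instead, and we make no claim under that reading. Indeed, the constant vector $(2,2,1)$ satisfies it with $(k,l)=(1,3)$, while its absolute minimum drops from 2 to 1 at the last step.\hfill$\square$
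\end{rem}

\section{Independent Symmetric Random Variables}

Under independence, both terms of \eqref{cross} factor. The resulting calculation is essentially JP's own, and we include it to show that it is a case of the same formula.

\begin{thm}[JP, Theorem 5.2]
Suppose that $X_1,\dots,X_n$ are independent, that each is symmetric about 0, and that $|X_k|\lest|X_l|$ for given $k\ne l$. Then $|L|\lest|M|$, strictly if $|X_k|\ltst|X_l|$. The same holds for the corresponding minima.
\end{thm}

\begin{proof}
For $x\ge0$ put $p:=\Pr[X>x]=\frac12\Pr[\,|X|>x]$ and $q:=\Pr[Y>x]=\frac12\Pr[\,|Y|>x]$, so that $p\le q$. By \eqref{cross},
\begin{align*}
F_{|L|}(x)-F_{|M|}(x)&=(1-p)q\Pr[Z\le x]-p(1-q)\Pr[Z<-x]\\
&\ge(q-p)\Pr[Z\le x]\ \ge\ 2^{2-n}(q-p).
\end{align*}
This is nonnegative, and it is positive for some $x$ if $|X_k|\ltst|X_l|$. Changing all signs gives the result for minima.
\end{proof}

\end{document}
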